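\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\M}{\mathbf{M}}
\newcommand{\HB}{\mathit{HB}}
\newcommand{\run}{\mathit{run}}
\newcommand{\out}{\mathit{out}}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1}\par\smallskip}
\newcommand{\stmt}[1]{\medskip{\bf #1}}
\newcommand{\pf}{\par{\sl Proof.} }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Lyapunov Stability and the Limits of\\ Horn Logic Programs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
{\bf Abstract}: Ma, Sui and Xu gave a syntactic condition under which least Herbrand models commute with limits of Horn logic programs and are Lyapunov stable fixed points. They suggested that the two properties are connected. We determine the connection over any finite signature. Call a program \emph{universally stable} if its least model is stable after the addition of any set of ground facts. We prove that a Horn program, with no restriction on its clauses, is universally stable if and only if its least model commutes with limits of the added facts. A common modulus of stability $\mu$ yields the modulus of continuity $\mu\circ\mu$, and this bound is attained. Finite universally stable Horn programs define exactly the recursive sets. In contrast, stability of the least model alone permits every recursively enumerable set. For a finite Horn program without local variables, a nonrecursive least model is an accumulation point of unstable fixed points. Finally, for finite locally stratified programs with negation, universal stability implies that the perfect model is recursive and commutes with limits of the added facts.

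{\bf Keywords}: Horn logic program, Limit, Herbrand model, Lyapunov stability, Decidability.
\end{quote}

\sect{1. Introduction}

A knowledge base is seldom finished. Facts are added and withdrawn and rules are corrected, so its history is a sequence of theories $\Pi_1,\Pi_2,\ldots$ which need not become constant. Li [9] proposed to study such a history through its limit $\Pi$, the set of sentences that are eventually kept for good. If the theories are Horn logic programs, each of them has a least Herbrand model $\M(\Pi_n)$ [18]. Conclusions drawn along the way are a reliable guide to the limit when
$$
\M(\lim_{n\to\infty}\Pi_n)=\lim_{n\to\infty}\M(\Pi_n).\eqno(\ast)
$$

Ma, Sui and Xu [10] showed that $(\ast)$ can fail. They then imposed the \emph{subterm condition}, that every term in the body of a clause occurs in its head, and drew three consequences from it. Equation $(\ast)$ holds; the least model of a finite program is recursive; and the fixed points of the consequence operator are stable in the sense of Lyapunov, for the metric of Fitting [8] and Nienhuys-Cheng [14]. They suggested that stability may explain $(\ast)$, and asked for weaker conditions and for extensions to more general programs. So the problem is: {\sl Does stability by itself force the limit property and decidability?}

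There is reason to expect that it does not. Stability concerns an error made once, in the initial interpretation, whereas a wrong fact in $\Pi_n$ is available at every step of a derivation. For differential equations, the classical passage from initial to persistent errors is Malkin's theorem [12], which needs asymptotic stability. Indeed, we give a one-clause program whose least model is stable but for which $(\ast)$ fails.

The answer changes once we notice that a condition on rules, such as the subterm condition, survives the addition of facts. Call $\Pi$ \emph{universally stable} if the least model of $\Pi\cup D$ is stable for every set $D$ of ground facts. Our main theorem says that an arbitrary Horn program is universally stable if and only if $(\ast)$ holds whenever the rules stay fixed and the facts converge. The rules may then vary too, subject to a necessary admissibility condition. A finite universally stable program has a recursive least model. Thus any condition on Horn programs that is preserved by adding facts and implies the stability theorem of [10] also implies these limit and decidability theorems.

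Earlier results deriving decidability from dynamical properties assume different things. Asarin and Bouajjani [2] and Blanc and Bournez [6] assume robustness under errors at every step. Here that is a conclusion, after which we obtain decidability in their way, by enumerating a set and its complement. Delvenne, K\r{u}rka and Blondel [7] show that equicontinuity excludes computational universality for effective continuous maps. We assume stability only at certain fixed points, and our operators may be discontinuous. In logic programming, the subterm condition is generalized by the \emph{finitely recursive} programs [3], in which every ground atom depends on finitely many atoms. The universally stable Horn programs form a strictly larger class than the finitely recursive ones, even up to equivalence. Marek and Remmel [13] characterize continuity of the Gelfond--Lifschitz operator by finiteness of the sets of minimal supports. The routine implications of our main theorem are of that kind. What is new is the passage from stability to finiteness in Lemma 4.1.

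Section 2 fixes the definitions, and section 3 gives two examples. Section 4 proves the equivalence and its consequences for decidability. Section 5 treats the fixed points of a single program, and section 6 treats negation.

We mostly keep the notation of [10]. Thus $\Pi$ is a program, $p,q,c$ are atoms, and $I,J$ are interpretations. ``Almost every'' means all but finitely many.

\sect{2. The basic definitions}

The base $L$ has finitely many constant, function and predicate symbols, including a constant and a function symbol of positive arity. $\HB$ is the set of ground atoms. Its subsets are the \emph{interpretations}, and ``model'' always means Herbrand model.

A \emph{Horn program} is a finite or infinite set of clauses $p\leftarrow q_1,\ldots,q_s$, where $s\geq0$ and $p,q_i$ are atoms. Bodies are sets, and clauses are taken up to renaming of variables. A variable of a clause is \emph{local} if it does not occur in the head. We let $f_\Pi(I)$ be the set of heads of those ground instances of $\Pi$ whose bodies are true in $I$.

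\stmt{Theorem 2.1} ([18]). For a Horn program $\Pi$, the mapping $f_\Pi$ is monotonic, and its least fixed point $\bigcup_n f_\Pi^n(\emptyset)$ is the least model $\M(\Pi)$. It consists of the atoms having a finite derivation from $\Pi$.

\medskip
A \emph{database} is any set $D\subseteq\HB$, regarded as a set of facts. Note that $f_{\Pi\cup D}(I)=D\cup f_\Pi(I)$.

A sequence of sets $X_n$ has \emph{limit} $X$ if each member of $X$ lies in almost every $X_n$ and each nonmember lies in only finitely many. The \emph{level} $|p|$ of a ground atom is the depth of its tree, with $|p(a)|=2$. Let $B_k$ be the finite set of atoms of level at most $k$, and write $I\equiv_k J$ if $I\cap B_k=J\cap B_k$. The classes of these relations are the balls of the metric of [8], [14]. This metric makes $2^{\HB}$ compact, and its limits are the set-theoretic ones. The $\epsilon$--$\delta$ definition of stability in [10] therefore reads as follows.

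\stmt{Definition 2.2.} A fixed point $J$ of $g:2^{\HB}\to2^{\HB}$ is \emph{stable} if there is a function $\mu$ with $\mu(k)\geq k$, called a \emph{modulus}, such that for all $I$ and $k$,
$$
I\equiv_{\mu(k)}J\quad\Longrightarrow\quad g^n(I)\equiv_kJ\ \text{ for all }n\geq0 .
$$
A program $\Pi$ is \emph{universally stable} if, for every database $D$, the model $\M(\Pi\cup D)$ is a stable fixed point of $f_{\Pi\cup D}$. The modulus may depend on $D$.

\medskip
The word ``stable'' never refers here to the stable model semantics.

When rules are allowed to vary, some restriction on the sequence is needed. For instance, the programs $\{q(x)\leftarrow\ ;\ p(a)\leftarrow q(f^n(a))\}$ all derive $p(a)$, while their limit $\{q(x)\leftarrow\}$ does not.

\stmt{Definition 2.3.} A sequence $\{\Pi_n\}$ of Horn programs with limit $\Pi$ is \emph{admissible} if every cofinite model of $\Pi$ is a model of almost every $\Pi_n$.

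\medskip
Admissibility is necessary if $\M(\Pi_n\cup D)$ is to converge to $\M(\Pi\cup D)$ for every $D$, as we see by taking a cofinite model for $D$. It is implied by the following syntactic condition.

\smallskip
$(\dagger)$ Every ground atom is an instance of the heads of only finitely many clauses of $\bigl(\bigcup_n\Pi_n\bigr)\setminus\Pi$.
\smallskip

\noindent Indeed, under $(\dagger)$ only finitely many of these clauses can fail in a given cofinite set, and each of them lies in finitely many $\Pi_n$. Condition $(\dagger)$ holds if only ground facts vary. It also holds if all $\Pi_n$ satisfy the subterm condition, since a ground atom has finitely many generalizations, and each of them then admits finitely many bodies.

\sect{3. Stable least models and limits}

For least models, only the false atoms can cause instability.

\stmt{Lemma 3.1.} The least model $M$ of a Horn program $\Pi$ is stable if and only if for every $p\notin M$ there is a finite $F\subseteq\HB\setminus M$ such that $p\notin f_\Pi^n(\HB\setminus F)$ for all $n\geq0$.

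\pf Given a modulus $\mu$, take $F=B_{\mu(|p|)}\setminus M$. For the converse, note that if $p\in M$, then the finite set $P\subseteq M$ of atoms in a derivation of $p$ satisfies $P\subseteq f_\Pi(P)$. So $p\in f_\Pi^n(I)$ for all $n$ whenever $P\subseteq I$. Choose $\mu(k)\geq k$ so that $B_{\mu(k)}$ contains the set $P$ or $F$ of each $p\in B_k$. By monotonicity, $\mu$ is a modulus. \done

Suppose that each atom outside $M$ is the head of exactly one ground instance. Draw an arrow $p\to q$ if both atoms are outside $M$ and $q$ is in the body of the instance for $p$. Let $p\notin M$ and $F\subseteq\HB\setminus M$. By induction on $n$, we have $p\notin f_\Pi^n(\HB\setminus F)$ if and only if a path of exactly $n$ arrows leads from $p$ to $F$.

Call $p$ \emph{anchored} if one finite set is reached from $p$ by paths of every length. Then $M$ is stable if and only if all atoms outside $M$ are anchored. An atom with a path to an anchored atom is itself anchored.

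\stmt{Example 3.2.} Let $L$ consist of $a$, a unary $f$ and a binary $p$, and write $i$ for $f^i(a)$. Let $\Pi$ be the single clause
$$
p(x,y)\leftarrow p(x,f(y)),\ p(f(x),y),\ p(f(x),a).
$$
Then $\M(\Pi\cup D)$ is stable for every \emph{finite} $D$. To see this, choose $b$ such that the box $\{p(i,j):i,j<b\}$ contains $D$. The box is a model, so it contains $\M(\Pi\cup D)$. If $i\geq b$, the paths
$$
p(i,j)\to p(i,j+1)\to\cdots\to p(i,j+n)\to p(i+1,0)
$$
show that $p(i,j)$ is anchored. If $j\geq b$, we reach such an atom by increasing $i$. Finally, every false atom has an outgoing arrow, and arrows increase $(i,j)$ lexicographically. So every false atom has a path leaving the box.

Now let $D_n=\{p(i,j):\max(i,j)=n\}$. Downward lexicographic induction shows that $\Pi\cup D_n$ derives every $p(i,j)$ with $i,j\leq n$. Hence
$$
\lim_{n\to\infty}(\Pi\cup D_n)=\Pi,\qquad \M(\Pi)=\emptyset,\qquad \lim_{n\to\infty}\M(\Pi\cup D_n)=\HB .
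$$

\stmt{Example 3.3.} Let $p,q$ be unary, and write $p_i,q_i$ for $p(f^i(a)),q(f^i(a))$. Let
$$
\Pi=\{p(x)\leftarrow p(f(x)),q(x)\ ;\ \ p(x)\leftarrow q(f(x)),q(x)\}.
$$
Then $p_i\in\M(\Pi\cup D)$ if and only if $D$ contains one of $\{p_i\}$, $\{p_{i+1},q_i\}$, $\{q_{i+1},q_i\}$. So the least model commutes with limits of databases, and $\Pi$ is universally stable by Theorem 4.2 below. Any Horn program with the same models derives $p_i$ from $\{p_{i+1},q_i\}$ but not from $\{q_i\}$. In such a program $p_0$ depends on every $p_i$, so the program is not finitely recursive.

\sect{4. The main theorems}

We test stability at models that are maximal among those omitting a given atom, as in Lindenbaum's construction. At such a model, any single false atom that stays true long enough produces the omitted atom. The proof measures how long a false atom can stay true.

\stmt{Lemma 4.1.} Let $Q$ be a set of ground Horn clauses over a set $H$ of atoms. Let $N\subseteq H$ be maximal among the models of $Q$ that omit $p\in H$. Put $G=H\setminus N$ and $g(I)=N\cup f_Q(I)$. Suppose that $F$ and $F'$ are finite, that $p\in F\subseteq F'\subseteq G$, and that for all $n\geq0$,
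$$
\text{(i) }\ p\notin g^n(H\setminus F),\qquad\qquad
\text{(ii) }\ F\cap g^n(H\setminus F')=\emptyset .
$$
Then $G=F'$.

\pf By maximality, $Q\cup N\cup\{c\}$ derives $p$ for each $c\in G$. So for each $c\in G$ we can fix a sequence
$$
c=c_0,\ c_1,\ \ldots,\ c_r=p
$$
of distinct atoms of $G$ in which each $c_i$ with $i\geq1$ is the head of a clause with body contained in $N\cup\{c_0,\ldots,c_{i-1}\}$.

Put $U_n=g^n(H\setminus F)$. Every $U_n$ contains $N$. Define the \emph{lifetime} $\ell(c)$ of $c\in G$ to be the least $n$ with $c\notin U_n$.

{\it Step 1. Every lifetime is finite.} If $c\in U_n$ for all $n$, then by induction on $i$ we have $c_i\in U_n$ for all $n\geq i$. This gives $p\in U_r$, contrary to (i).

{\it Step 2. The lifetimes are bounded.} Let $c\in G\setminus F'$, and let $j\geq1$ be least with $c_j\in F'$. The atoms $c_0,\ldots,c_{j-1}$ lie outside $F'$, so $c_j\in g(H\setminus F')$. By (ii), $c_j\notin F$. Hence the set $P=\{c_0,\ldots,c_j\}$ is contained in $U_0$.

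If $P\subseteq U_n$, then $c_1,\ldots,c_j\in U_{n+1}$. So by induction $P\subseteq U_n$ for all $n<\ell(c)$, and therefore $\ell(c)\leq\ell(c_j)$. Thus no lifetime exceeds the largest lifetime in the finite set $F'$.

{\it Step 3. An atom of $G\setminus F'$ would give unbounded lifetimes.} For $c\in G\setminus\{p\}$, let $\sigma(c)=c_1$. Then
$$
N\cup\{c\}\subseteq I\quad\Longrightarrow\quad\sigma(c)\in g(I).
$$
Suppose that $b_0\in G\setminus F'$, and put $b_{n+1}=\sigma(b_n)$. Inductively $b_n\in g^n(H\setminus F')$, so $b_n\notin F$ by (ii). In particular $b_n\neq p$, and the sequence is defined for all $n$.

Now $b_{n+1}\in U_0$, and $b_{n+1}\in U_{t+1}$ for every $t<\ell(b_n)$. Hence $\ell(b_{n+1})>\ell(b_n)$ for all $n$, which contradicts Step 2. \done

\stmt{Theorem 4.2.} For any Horn program $\Pi$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\Pi$ is universally stable.
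\item[(2)] The models $\M(\Pi\cup D)$ with $D$ finite are stable with a common modulus.
\item[(3)] $\M(\Pi\cup D)=\lim_n\M(\Pi\cup D_n)$ whenever finite databases $D_n$ converge to a database $D$.
\item[(4)] $\M(\Pi\cup D)=\lim_n\M(\Pi_n\cup D_n)$ whenever $\{\Pi_n\}$ is admissible with limit $\Pi$ and databases $D_n$ converge to $D$.
\item[(5)] Every model of $\Pi$ is an intersection of cofinite models.
\end{enumerate}
Moreover, if $\mu$ is a common modulus as in (2), then for all databases $D,D'$,
$$
D\equiv_{\mu(\mu(k))}D'\quad\Longrightarrow\quad\M(\Pi\cup D)\equiv_k\M(\Pi\cup D').\eqno(4.1)
$$

\pf (1)$\Rightarrow$(5). Let $J$ be a model and $p\in B_k\setminus J$. Since bodies are finite, the union of a chain of models is a model. So $J$ extends to a model $N$ maximal among those omitting $p$. Then $N=\M(\Pi\cup N)$ is a stable fixed point of $g=f_{\Pi\cup N}$, say with modulus $\mu$. The sets
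$$
F=B_{\mu(k)}\setminus N,\qquad F'=B_{\mu(\mu(k))}\setminus N
$$
satisfy (i) and (ii). Lemma 4.1, applied to the ground instances of $\Pi$, gives $\HB\setminus N\subseteq B_{\mu(\mu(k))}$. So $N$ is a cofinite model containing $J$ and omitting $p$.

(2)$\Rightarrow$(5) and (4.1). We check that the preceding argument works with the common modulus $\mu$. Let $I=N\cup(\HB\setminus B_{\mu(j)})$ and $q\in B_j\cap g^n(I)$. Then $q\in f^n_{\Pi\cup E}(I)$ for some finite $E\subseteq N$, which we may take to contain $N\cap B_{\mu(j)}$. Since $E\subseteq\M(\Pi\cup E)\subseteq N$, we have $I\equiv_{\mu(j)}\M(\Pi\cup E)$. So $q\in\M(\Pi\cup E)\subseteq N$. Taking $j=k$ and $j=\mu(k)$ gives (i) and (ii), and (5) follows as before.

For (4.1), let $p\in B_k\setminus\M(\Pi\cup D)$ and start from $J=\M(\Pi\cup D)$. The complement of $N$ lies in $B_{\mu(\mu(k))}$ and misses $D$, so it misses $D'$. Hence $p\notin\M(\Pi\cup D')$. The roles of $D$ and $D'$ are symmetric.

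(5)$\Rightarrow$(4). If $p\in\M(\Pi\cup D)$, the finitely many clauses in a derivation of $p$ belong to almost every $\Pi_n\cup D_n$; this is Lemma 4.1 of [10]. Otherwise there is a cofinite model $U\supseteq D$ of $\Pi$ omitting $p$. For almost every $n$, the set $U$ is a model of $\Pi_n$ and its finite complement misses $D_n$. For these $n$ we have $p\notin\M(\Pi_n\cup D_n)$.

(4)$\Rightarrow$(3). Take $\Pi_n=\Pi$.

(3)$\Rightarrow$(1) and (2). Fix $k$. We claim that there is an $m\geq k$ with
$$
\M(\Pi\cup D)\equiv_k\M(\Pi\cup(D\cap B_m))\eqno(4.2)
$$
for all finite $D$. Otherwise choose a counterexample $D_m$ for each $m$. Along a subsequence, $D_m$ and $D_m\cap B_m$ converge to the same database, contrary to (3). Since derivations are finite, (4.2) then holds for all $D$.

For each $E\subseteq B_m$ and each $p\in B_k\cap\M(\Pi\cup E)$, fix a derivation of $p$ from $\Pi\cup E$. Choose $\mu(k)\geq m$ so that $B_{\mu(k)}$ contains all atoms of these finitely many derivations.

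Let $D$ be any database, $M=\M(\Pi\cup D)$, $g=f_{\Pi\cup D}$ and $I\equiv_{\mu(k)}M$. By (4.2),
$$
g^n(I)\cap B_k\subseteq\M(\Pi\cup M\cup I)\cap B_k\subseteq\M(\Pi\cup(M\cap B_m))\subseteq M .
$$
Conversely, let $p\in M\cap B_k$. The set $P$ of atoms in its fixed derivation from $\Pi\cup(D\cap B_m)$ satisfies $P\subseteq M\cap B_{\mu(k)}\subseteq I$ and $P\subseteq g(P)$. So $p\in g^n(I)$ for all $n$. Thus $\mu$ is a modulus for every $D$. \done

Example 3.2 shows that the common modulus in (2) cannot be replaced by separate moduli. The next example shows that $\mu(\mu(k))$ in (4.1) cannot in general be lowered, even by one.

\stmt{Example 4.3.} Fix $s\geq1$, and recall that $p_i$ has level $i+2$. Let
$$
\Pi=\{p_0\leftarrow p_0\ ;\ \ p_0\leftarrow p_s,p_{2s}\ ;\ \ p_s\leftarrow p_{2s}\ ;\ \ p_{2s}\leftarrow p_s\}.
$$
Then $\mu(k)=k+s$ is a modulus for every $M=\M(\Pi\cup D)$. Only the three atoms of $\Pi$ need checking. For $k\geq s+2$, the initial interpretation agrees with $M$ on all three. For $2\leq k<s+2$, it agrees on $p_0$ and $p_s$, and only $p_0$ matters. If $p_0\in M$, it stays true. If not, none of the three atoms is in $M$. Then $p_s$ starts false and exchanges its value with $p_{2s}$ at each step, so $p_0$ stays false.

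The databases $\emptyset$ and $\{p_{2s}\}$ agree up to level $\mu(\mu(2))-1$, but their least models differ at level $2$.

\medskip
We turn to decidability. No modulus has to be given to the algorithm.

\stmt{Theorem 4.4.} Let $\Pi$ be a finite universally stable Horn program.
\begin{enumerate}
\item[(1)] Deleting all body atoms that contain local variables does not change the models of $\Pi$.
\item[(2)] From $\Pi$ and a ground atom $p$ one can compute finite databases $E_1,\ldots,E_t$ such that, for every $D$, we have $p\in\M(\Pi\cup D)$ if and only if some $E_i\subseteq D$. In particular, $\M(\Pi\cup D)$ is recursive whenever $D$ is.
\end{enumerate}

\pf Let $\Pi'$ be the result of the deletion. Its models are models of $\Pi$. Conversely, let $U$ be a cofinite model of $\Pi$, and take a ground instance of $\Pi'$ with body in $U$. Substituting a sufficiently deep term for the local variables puts the deleted atoms in $U$ too, so the head is in $U$. Thus $\Pi$ and $\Pi'$ have the same cofinite models, whether or not $\Pi$ is universally stable. Part (1) now follows from Theorem 4.2(5).

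For $E\subseteq B_m$ put
$$
U_m(E)=\M(\Pi\cup E\cup(\HB\setminus B_m)).
$$
This set is cofinite, so $\Pi$ may be replaced in it by $\Pi'$. Only finitely many ground instances of $\Pi'$ have their heads in $B_m$. Hence $U_m(E)\cap B_m$ is computable, for any finite Horn program.

Search for an $m$ together with a derivation of $p$ from $\Pi\cup E$ for each $E\subseteq B_m$ with $p\in U_m(E)$. By (4.2) the search succeeds. Output these sets $E$. Each of them suffices to derive $p$. If $p\in\M(\Pi\cup D)$, then $p\in U_m(D\cap B_m)$, so $D\cap B_m$ is in the list. \done

If a common modulus $\mu$ is known, (4.1) allows us to take $m=\mu(\mu(|p|))$ without searching.

Say that $\Pi$ \emph{defines} $X\subseteq\mathbb N$ if $X=\{w:\out(f^w(a))\in\M(\Pi)\}$. The next theorem measures the gap between universal stability and stability of the least model alone. Its first construction is the usual clocking of a machine; compare Bezem's theorem [4] that terminating programs compute all total recursive functions.

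\stmt{Theorem 4.5.}
\begin{enumerate}
\item[(1)] Finite universally stable Horn programs define exactly the recursive sets.
\item[(2)] Every recursively enumerable set is defined by a finite Horn program without local variables whose least model is stable.
\item[(3)] For finite Horn programs, universal stability is $\Pi^0_2$-complete, and stability of the least model is $\Pi^0_3$-complete.
\end{enumerate}

\pf We use deterministic counter machines, and the numerals over $a$ and $f$. Let $\gamma_w$ be the initial configuration on input $w$, and $\gamma'$ the successor of a nonhalting configuration $\gamma$. States are recorded in predicate symbols and counters in arguments. An instruction either increments a counter, or tests it for zero and otherwise decrements it. So each scheme below is the set of ground instances of finitely many clauses without local variables.

(1) One inclusion is Theorem 4.4. For the other, given a machine, take
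$$
\begin{array}{ll}
\out(w)\leftarrow\run(w,0,0,\gamma_w),&\\
\run(w,z,u+1,\gamma)\leftarrow\run(w,z,u,\gamma')&(\gamma\text{ nonhalting}),\\
\run(w,z,0,\gamma)\leftarrow\run(w,z+1,z+1,\gamma_w)&(\gamma\text{ nonhalting}),\\
\run(w,z,u,\gamma)\leftarrow&(\gamma\text{ halting and accepting}).
\end{array}
$$
This program defines the accepted set. From any atom there is a single chain of dependencies, which either ends or keeps restarting the machine on $w$ with larger clocks. If the machine halts on every input, all chains are finite, and so condition (3) of Theorem 4.2 holds.

If instead the machine diverges on $w$, the chain from $\out(w)$ consists of infinitely many distinct false atoms. Their singletons converge to $\emptyset$ and each yields $\out(w)$. So the program is universally stable exactly when the machine halts on every input.

(2) Take a machine that halts exactly on the given set, and the program
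$$
\begin{array}{ll}
\out(w)\leftarrow\run(\gamma_w,\gamma_w),&\\
\run(\gamma,\eta)\leftarrow\run(\gamma,\eta'),\run(\gamma',\gamma'),\run(\eta',\eta')&(\gamma,\eta\text{ nonhalting}),\\
\run(\gamma,\eta)\leftarrow&(\text{otherwise}).
\end{array}
$$
If the computations from $\gamma$ and $\eta$ halt after $i$ and $j$ steps, then $\run(\gamma,\eta)$ is derivable, by lexicographic induction on $(\max(i,j),j)$. If both diverge, it is not derivable, since its body contains an atom of the same kind. So the program defines the given set.

If the computation from $\zeta$ diverges, then $\run(\zeta,\zeta)$ is anchored. Indeed, we may advance its second argument any number of times and then pass to $\run(\zeta',\zeta')$. Every false atom has a path to such an atom $\run(\zeta,\zeta)$. Hence the least model is stable.

(3) The search in Theorem 4.4 succeeds for every $p$ if $\Pi$ is universally stable. Conversely, if it always succeeds, the resulting lists imply Theorem 4.2(3). So universal stability is $\Pi^0_2$. It is hard for this class by the proof of (1), since totality of machines is $\Pi^0_2$-complete [16].

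Membership in $\M(\Pi)$ and in $f_\Pi^n(\HB\setminus F)$ is recursively enumerable. So the condition in Lemma 3.1 is $\Pi^0_3$. For hardness, recall that divergence on infinitely many inputs is $\Pi^0_3$-complete [16], and take
$$
\begin{array}{ll}
\run(j,\gamma)\leftarrow\run(j,\gamma'),\run(j+1,\gamma_{j+1})&(\gamma\text{ nonhalting}),\\
\run(j,\gamma)\leftarrow\run(j+1,\gamma_{j+1})&(\gamma\text{ halting}).
\end{array}
$$
The least model is empty. If the machine diverges on $j$, then $\run(j,\gamma_j)$ is anchored, as in (2). If there are infinitely many such $j$, every atom has a path to one of these atoms, and the least model is stable. Otherwise the machine halts on all inputs from some $i$ on. The paths from $\run(i,\gamma_i)$ to any given atom then have bounded length, so $\run(i,\gamma_i)$ is not anchored. \done

\sect{5. The stability of the fixed points of a single program}

Theorem 5.7 of [10] asserts the stability of \emph{all} fixed points of a program. This property of one program already gives the limit property, provided that the program is \emph{locally finite}, that is, each ground atom is the head of finitely many ground instances. Finite programs without local variables are locally finite, and so are programs satisfying the subterm condition. For a locally finite program, $f_\Pi$ is continuous.

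The proof uses a familiar principle of zero-dimensional dynamics: sufficiently small errors cannot lead out of an invariant set that is both closed and open (compare [1]).

\stmt{Theorem 5.1.} Let $\Pi$ be a locally finite Horn program with least model $M$. Suppose that all fixed points of $f_\Pi$ in some neighbourhood of $M$ are stable. Then $(\ast)$ holds for every admissible sequence with limit $\Pi$. If $\Pi$ is finite, then $M$ is recursive.

\pf Write $g=f_\Pi$. Take any $r$ so large that all fixed points $J\equiv_rM$ are stable. We construct a cofinite model $U\equiv_rM$.

The set $X=\{I:I\subseteq g(I)\}$ is compact, and $g(X)\subseteq X$. For $I\in X$, the sets $g^n(I)$ increase to a fixed point $\omega(I)$, which contains $M$. Let
$$
Y=\{I\in X:\omega(I)\equiv_rM\}.
$$
Then $\emptyset\in Y$ and $g(Y)\subseteq Y$. The set $X\setminus Y$ is open in $X$, since it consists of those $I$ for which some $g^n(I)$ meets $B_r\setminus M$.

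The set $Y$ is open in $X$ too. For $I\in Y$, the fixed point $\omega(I)$ has a modulus $\mu$. Choose $n$ with $g^n(I)\equiv_{\mu(r)}\omega(I)$. By continuity, $g^n(I')\equiv_{\mu(r)}\omega(I)$ for all $I'\in X$ near $I$. By stability, these $I'$ lie in $Y$.

By compactness we can choose, in turn, $r\leq s\leq t\leq m$ such that:
\begin{enumerate}
\item[(a)] if $J\in Y$, $J'\in X$ and $J\equiv_sJ'$, then $J'\in Y$;
\item[(b)] if $I\equiv_tJ$, then $g(I)\equiv_sg(J)$;
\item[(c)] if $I\cap B_m\subseteq g(I)$, then $I\equiv_tJ$ for some $J\in X$.
\end{enumerate}
For (c), note that counterexamples with $m\to\infty$ would accumulate at a point of $X$, which is impossible.

Put $I_0=\HB\setminus B_m$ and $I_{n+1}=I_0\cup g(I_n)$. These sets increase to the cofinite model $U=U_m(\emptyset)$. Since $I_n\cap B_m\subseteq g(I_n)$, there are $J_n\in X$ with $J_n\equiv_tI_n$, and we may take $J_0=\emptyset$. Then
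$$
J_{n+1}\equiv_sI_{n+1}\equiv_sg(I_n)\equiv_sg(J_n).
$$
By (a) and induction, every $J_n$ lies in $Y$. Hence $I_n\cap B_r\subseteq M$ for all $n$, and $U\equiv_rM$.

Thus $M=\bigcap_mU_m(\emptyset)$. Equation $(\ast)$ follows as in the proof of (5)$\Rightarrow$(4) of Theorem 4.2. If $\Pi$ is finite, the sets $U_m(\emptyset)$ are uniformly recursive, so both $M$ and its complement are recursively enumerable. \done

\stmt{Corollary 5.2.} Let $\Pi$ be a finite Horn program without local variables. If its least model $M$ is not recursive, then every neighbourhood of $M$ contains infinitely many unstable fixed points of $f_\Pi$.

\pf Suppose not. Then for some $r$, all fixed points $J\neq M$ with $J\equiv_rM$ are stable.

Case 1. $M$ is an isolated fixed point. Increase $r$ so that no other fixed point agrees with $M$ on $B_r$. Given $p$, compactness yields a $k$ such that all $I$ with $I\equiv_rM$ and $f_\Pi(I)\equiv_kI$ agree on $p$. For each $k$ this is a finite check, using the fixed finite set $M\cap B_r$. Since $M$ is one of these $I$, it is recursive.

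Case 2. $M$ is not isolated. Given $p\notin M$, choose a stable fixed point $J$ with $p\notin J$, and a modulus $\mu$ for it. Since $M\subseteq J$, the set $F=B_{\mu(|p|)}\setminus J$ satisfies the condition of Lemma 3.1. So $M$ is stable too, and it is recursive by Theorem 5.1.

Both cases contradict the hypothesis. \done

Local finiteness cannot be dropped from Theorem 5.1. For the clause $p(x)\leftarrow p(f(x)),q(y)$ we have $f_\Pi^2(I)=\emptyset$ for all $I$. The only fixed point is $\emptyset$, and it has modulus $k+1$. Yet each database $\{p_n,q_n\}$ yields $p_0$.

\sect{6. Programs with negation}

We now allow negated atoms in bodies, and keep the definition of $f_\Pi$. A program is \emph{locally stratified} [15] if $\HB$ is partitioned into strata $H_\alpha$, indexed by ordinals, with the following property. In a ground instance with head in $H_\alpha$, the positive body atoms lie in strata $\leq\alpha$ and the negated atoms in strata $<\alpha$.

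The \emph{perfect model} $\M(\Pi)$ is defined by recursion on $\alpha$. Take the instances with head in $H_\alpha$ whose literals on lower strata are true, and delete those literals. The least model of this Horn program is $\M(\Pi)\cap H_\alpha$. The perfect model is a fixed point of $f_\Pi$, and adding a database preserves the stratification. So Definition 2.2 applies unchanged. Finite locally stratified programs can define every hyperarithmetic set [5]. We show that universal stability brings this down to the recursive sets.

We use finite versions of the steps of the well-founded construction [19].

\stmt{Definition 6.1.} A \emph{certificate} for $\Pi$ and $D$ is a set of ground literals built from $\emptyset$ by finitely many steps of the following kinds, where $C$ is the set built so far.
\begin{enumerate}
\item[$(+)$] Add an atom that is in $D$, or is the head of a ground instance of $\Pi$ with body contained in $C$.
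\item[$(-)$] Add $\neg q$ for all $q$ in a finite set $G$ disjoint from $D$. This is allowed if, for each ground instance of $\Pi$ with head in $G$, either the body has a positive atom in $G$, or the union of the body and $C$ contains a complementary pair.
\end{enumerate}

\stmt{Lemma 6.2.} Let $\Pi$ be locally stratified. The union of two certificates for $\Pi$ and $D$ is a certificate. Every certificate is true in $S=\M(\Pi\cup D)$. If it is true in $I$, then it is true in $f_{\Pi\cup D}(I)$.

\pf The side conditions persist when $C$ grows, which gives the first claim. The third is immediate from the side conditions.

For the second, use induction on the steps. Step $(+)$ is sound because $S$ is a model. Suppose that a set $G$ in step $(-)$ meets $S$. Choose $q\in G\cap S$ in the lowest possible stratum, and derived as early as possible there. The instance deriving $q$ has no positive atom in $G$. Its body and $C$ are both true in $S$, contrary to the side condition. \done

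The last claim says that a certificate describes a supported trap space in the sense of [17].

\stmt{Theorem 6.3.} Let $\Pi$ be locally stratified and universally stable.
\begin{enumerate}
\item[(1)] If locally stratified programs $\Pi_n$ converge to $\Pi$ and satisfy $(\dagger)$, and databases $D_n$ converge to $D$, then $\M(\Pi\cup D)=\lim_n\M(\Pi_n\cup D_n)$.
\item[(2)] If $\Pi$ is finite and $D$ is recursive, then $\M(\Pi\cup D)$ is recursive.
\end{enumerate}
Conversely, a locally finite, locally stratified program whose perfect model commutes with all limits of databases is universally stable.

\pf Fix $D$ and put $S=\M(\Pi\cup D)$. We show by induction on $\alpha$ that every literal on $H_\alpha$ that is true in $S$ belongs to a certificate. Let $Q$ be the Horn program on $H_\alpha$ obtained from $\Pi$ by evaluating the lower literals in $S$. Then $S\cap H_\alpha$ is the least model of $Q\cup(D\cap H_\alpha)$.

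Case 1. $p\in S\cap H_\alpha$. A derivation of $p$ relies on finitely many lower literals true in $S$. These lie in one certificate, and steps $(+)$ extend it to $p$.

Case 2. $p\in H_\alpha\setminus S$. Extend $S\cap H_\alpha$ to a model $N\subseteq H_\alpha$ of $Q$ maximal among those omitting $p$. Put
$$
G=H_\alpha\setminus N,\qquad S'=\M(\Pi\cup D\cup N),\qquad h=f_{\Pi\cup D\cup N}.
$$
Then $G\cap D=\emptyset$, the model $S'$ agrees with $S$ below $\alpha$, and $S'\cap H_\alpha=N$. If $I$ agrees with $S$ below $\alpha$, then so does $h(I)$, and
$$
h(I)\cap H_\alpha=N\cup f_Q(I\cap H_\alpha).
$$
Let $\mu$ be a modulus for $S'$, and let $k=|p|$. Apply stability to interpretations that differ from $S'$ only on $H_\alpha$. We find that $F=G\cap B_{\mu(k)}$ and $F'=G\cap B_{\mu(\mu(k))}$ satisfy the hypotheses of Lemma 4.1. Hence $G\subseteq B_{\mu(\mu(k))}$.

Put $m=\mu(\mu(\mu(k)))$. By induction, some certificate $C$ contains all true literals on the atoms of $B_m$ below $\alpha$. We claim that step $(-)$ applies to $C$ and $G$. Otherwise some instance with head in $G$ has a body that is consistent with $C$ and has no positive atom in $G$. Choose $I$ equal to $S'$ on the strata $\geq\alpha$ and satisfying the lower literals of $C$ and of this body. Then $I\equiv_mS'$, and the body is true in $I$. So $h(I)$ meets $G$, contrary to stability. This completes the induction.

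For (1), consider a certificate for $\Pi$ and $D$. Its steps $(+)$ use finitely many clauses, and it tests finitely many atoms for membership in $D$. By $(\dagger)$, for almost every $n$, each ground instance of $\Pi_n$ with head in one of its sets $G$ is an instance of $\Pi$. So it is a certificate for $\Pi_n$ and $D_n$ for almost every $n$, and Lemma 6.2 applies.

For (2), the conditions on ground instances in Definition 6.1 are first order statements about equality of ground terms. The first order theory of the term algebra is decidable [11]. So we can enumerate the certificates until one contains $p$ or $\neg p$.

For the converse we repeat the induction, changing only the argument in Case 2. If $G$ contained distinct atoms $c_1,c_2,\ldots$, the databases $D\cup N\cup\{c_n\}$ would converge to $D\cup N$. By maximality they would all yield $p$, whereas $p\notin S'$. So $G$ is finite, and finitely many instances have their heads in $G$. Let $C$ be a certificate deciding all lower atoms of these instances. Since $N$ is a model of $Q$, step $(-)$ applies to $C$ and $G$.

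Given $k$, we can now take a certificate deciding all atoms of $B_k$, and let $\mu(k)\geq k$ bound the levels occurring in it. By Lemma 6.2, $\mu$ is a modulus for $S$. \done

\sect{7. Conclusion}

Stability of one least model implies neither the limit property nor decidability. When it is required for all databases, stability becomes equivalent to the limit property for arbitrary Horn programs, and for finite programs it implies decidability. For locally finite Horn programs, stability of the fixed points near the least model is enough to give both conclusions for that model, with finiteness again assumed for decidability. The equivalence extends to locally finite, locally stratified programs.

By Theorem 4.5(3), no decidable condition captures universal stability exactly. It would be useful to find large decidable subclasses that are not finitely recursive, and to find a form of Lemma 4.1 for disjunctive programs.

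\sect{References:}

\begin{description}
\item{[1]} Akin, E., {\it The General Topology of Dynamical Systems}, American Mathematical Society, 1993.
\item{[2]} Asarin, E. and Bouajjani, A., Perturbed Turing machines and hybrid systems, in: {\it Proc. LICS 2001}, 269--278.
\item{[3]} Baselice, S., Bonatti, P. A. and Criscuolo, G., On finitely recursive programs, {\it Theory and Practice of Logic Programming} 9 (2009), 213--238.
\item{[4]} Bezem, M., Strong termination of logic programs, {\it J. Logic Programming} 15 (1993), 79--97.
\item{[5]} Blair, H. A., Marek, V. W. and Schlipf, J. S., The expressiveness of locally stratified programs, {\it Annals of Mathematics and Artificial Intelligence} 15 (1995), 209--229.
\item{[6]} Blanc, M. and Bournez, O., Measuring robustness of dynamical systems. Relating time and space to length and precision, arXiv:2301.12723, 2023.
\item{[7]} Delvenne, J.-C., K\r{u}rka, P. and Blondel, V. D., Decidability and universality in symbolic dynamical systems, {\it Fundamenta Informaticae} 74 (2006), 463--490.
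\item{[8]} Fitting, M., Metric methods: three examples and a theorem, {\it J. Logic Programming} 21 (1994), 113--127.
\item{[9]} Li, W., An open logic system, {\it Science in China} (Series A) 10 (1992), 1103--1113 (in Chinese).
\item{[10]} Ma, S., Sui, Y. and Xu, K., The limits of Horn logic programs, arXiv:cs/0103008, 2001.
\item{[11]} Maher, M. J., Complete axiomatizations of the algebras of finite, rational and infinite trees, in: {\it Proc. LICS 1988}, 348--357.
\item{[12]} Malkin, I. G., On stability under constantly acting disturbances, {\it Prikl. Mat. Mekh.} 8 (1944), 241--245 (in Russian).
\item{[13]} Marek, V. W. and Remmel, J. B., An application of proof-theory in answer set programming, arXiv:0905.0197, 2009.
\item{[14]} Nienhuys-Cheng, S. H., Distances and limits on Herbrand interpretations, in: {\it Proc. ILP 1998}, LNAI 1446, Springer, 250--260.
\item{[15]} Przymusinski, T. C., On the declarative semantics of deductive databases and logic programs, in: J. Minker (ed.), {\it Foundations of Deductive Databases and Logic Programming}, Morgan Kaufmann, 1988, 193--216.
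\item{[16]} Soare, R. I., {\it Recursively Enumerable Sets and Degrees}, Springer, 1987.
\item{[17]} Trinh, V.-G., Soliman, S., Fages, F. and Benhamou, B., On the trap space semantics of normal logic programs, arXiv:2601.03842, 2026.
\item{[18]} van Emden, M. H. and Kowalski, R. A., The semantics of predicate logic as a programming language, {\it J. ACM} 23 (1976), 733--742.
\item{[19]} Van Gelder, A., Ross, K. A. and Schlipf, J. S., The well-founded semantics for general logic programs, {\it J. ACM} 38 (1991), 620--650.
\end{description}

\end{document}
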